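# Benign overfitting with polynomials: a proof by one projection

Claude

*Autonomous unpublished manuscript*

**Reading guide.** Szepesvári [2026, Theorem 9.3.1] bounds the population error of a minimum-norm polynomial that interpolates noisy data. This note gives a simpler proof of that theorem, with explicit constants and one error term fewer. We first write down an interpolant whose low-degree coefficients are exactly right. The minimum-norm interpolant is a projection of it, and one inequality on the null space shows that the projection barely moves those coefficients. Section 2.2 contains this argument. Appendix A proves the two matrix bounds that it uses, so these two parts form the complete proof. The prerequisites are orthogonal projections, Markov's inequality, and the basic identities for Legendre and Chebyshev polynomials. No matrix concentration inequality is needed.

## 1 The question raised by the proof

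The interpolator has two blocks of features. A few low-degree polynomials are meant to carry the signal, and many downweighted high-degree polynomials are meant to absorb the rest. A proof must show that norm minimization respects this division.

The original proof does so by solving the optimization problem. It eliminates the second block, obtains a generalized ridge formula for the first, and estimates the inverse matrices in that formula. A second formula for the optimizer then handles the eliminated block. We ask:

> Can the error be bounded without solving for either block?

It can. Any two interpolants differ by a polynomial that vanishes on the sample, and such a polynomial must have a small low-degree part. This fact controls the effects of shrinkage, approximation error and noise together.

## 2 The weighted polynomial interpolator

### 2.1 The model and the two blocks

Which procedure is being analyzed? Let $\mu$ be the uniform law on $[-1,1]$, and let $(X_i,Y_i)_{i=1}^n$ be i.i.d. with $X_i\sim\mu$ and

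$$Y_i=f^\star(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad \mathbb E[\varepsilon_i^2\mid X_i]\le\sigma^2,\tag{1}$$

where $f^\star\in L^2(\mu)$. We write $\|\cdot\|_2$ for the $L^2(\mu)$ norm, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $m\ge1$, put

$$A_m=A_m(f^\star)=\min_{\deg g<m}\|g-f^\star\|_2^2 .$$

The first block uses $\psi_j=\sqrt{2j+1}\,P_j$, where $P_j$ is the Legendre polynomial with $P_j(1)=1$. These functions are orthonormal under $\mu$.

The second block uses the Chebyshev polynomials defined by $\chi_j(\cos t)=\sqrt2\cos(jt)$ for $j\ge1$. They are orthonormal under the law $\nu$ with density $1/(\pi\sqrt{1-x^2})$. This density is at least $1/\pi$, so

$$\mu\le\frac\pi2\,\nu,\qquad\text{and hence}\qquad \Big\|\sum_j b_j\chi_j\Big\|_2^2\le\frac\pi2\sum_jb_j^2 .\tag{2}$$

For $D\ge1$ and $\theta=(\beta,w)\in\mathbb R^m\times\mathbb R^D$, set

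$$f_\theta=\sum_{j<m}\beta_j\psi_j+\frac1{\sqrt D}\sum_{j=m}^{m+D-1}w_j\chi_j .$$

The estimator is $\widehat f=f_{\widehat\theta}$, where $\widehat\theta=(\widehat\beta,\widehat w)$ minimizes $\|\theta\|$ subject to $f_\theta(X_i)=Y_i$ for all $i$. It exists almost surely when $m+D\ge n$, because the inputs are distinct and every polynomial of degree below $m+D$ is available.

### 2.2 Approximation, estimation, and shrinkage

How far is this interpolant from the regression function?

**Theorem 2.1 (Benign overfitting with explicit constants).** *Assume (1), and let $m+D\ge n$ and $\delta\in(0,1)$. With probability at least*

$$1-\frac{10n^2}{D}-m\exp\Big(-\frac{n}{128m^2}\Big)-\delta,$$

*we have*

$$\|\widehat f-f^\star\|_2^2\le\frac{145}{\delta}\left(A_m(f^\star)+\frac{\sigma^2m}{n}+\frac{\|f^\star\|_2^2}{n^2}\right).\tag{3}$$

Theorem 9.3.1 of Szepesvári [2026] has the same form, with unspecified universal constants $c,C$. It also assumes $D\ge16m$, and it has the further nonnegative term $(n/D)(\|f^\star\|_2^2+\sigma^2)$ inside the parentheses.[^1] It therefore follows from Theorem 2.1 with $C=145$ and $c=1/128$.

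Define the sample matrices

$$U_{ij}=\psi_j(X_i)\quad(0\le j<m),\qquad W_{ij}=D^{-1/2}\chi_j(X_i)\quad(m\le j<m+D).$$

With $\mathbf Y=(Y_i)_{i=1}^n$, the constraints read $U\beta+Ww=\mathbf Y$. Let $\mathcal G$ be the event, determined by the inputs, on which

$$\|WW^\top-I_n\|\le\frac12\qquad\text{and}\qquad \|U\beta\|^2\ge\frac n4\|\beta\|^2\quad\text{for all }\beta\in\mathbb R^m.\tag{4}$$

Lemma A.1 proves that $\mathbb P(\mathcal G^c)\le10n^2/D+m\exp(-n/(128m^2))$.

*Proof of Theorem 2.1.* We may assume $D\ge10n^2$, since otherwise the stated probability is negative. Let $\beta_\star$ hold the first $m$ Legendre coefficients of $f^\star$, and put $r=f^\star-f_{(\beta_\star,0)}$. Then $r$ is orthogonal to $\psi_0,\dots,\psi_{m-1}$, $\|r\|_2^2=A_m$, and $\|\beta_\star\|\le\|f^\star\|_2$. With $r_X=(r(X_i))_{i=1}^n$, the residual is

$$z=\mathbf Y-U\beta_\star=r_X+\boldsymbol\varepsilon,\qquad \mathbb E\|r_X\|^2=nA_m,\qquad \mathbb E\|z\|^2\le n(A_m+\sigma^2).$$

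**A reference interpolant.** Work on $\mathcal G$. By (4), $\|W\|^2\le3/2$, and the pseudoinverse $W^+$ is a right inverse of $W$ with $\|W^+\|^2\le2$. Thus $\theta^\circ=(\beta_\star,W^+z)$ interpolates. The set of all interpolants is $\theta^\circ+\mathcal N$, where $\mathcal N=\{(\beta,w):U\beta+Ww=0\}$. If $Q$ is the orthogonal projection onto $\mathcal N$, the shortest interpolant is

$$\widehat\theta=\theta^\circ-Q\theta^\circ,\qquad\text{and}\qquad \|\widehat w\|^2\le\|\theta^\circ\|^2\le\|f^\star\|_2^2+2\|z\|^2.\tag{5}$$

**The null space.** Every $(\beta,w)\in\mathcal N$ satisfies

$$\|\beta\|^2\le\frac4n\|U\beta\|^2=\frac4n\|Ww\|^2\le\frac6n\|w\|^2.\tag{6}$$

Let $M=[\,Q_1\ \ Q_2\,]$ consist of the first $m$ rows of $Q$, with $Q_1$ of size $m\times m$. For any $\theta$, applying (6) to $Q\theta$ gives $\|M\theta\|^2\le(6/n)\|\theta\|^2$. The upper left block of the identity $Q=QQ^\top$ reads $Q_1=MM^\top$. Hence both $\|Q_1\|$ and $\|Q_2\|^2$ are at most $6/n$. Writing $T=Q_2W^+$, we obtain from (5)

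$$\beta_\star-\widehat\beta=Q_1\beta_\star+Tr_X+T\boldsymbol\varepsilon,\qquad \|Q_1\|\le\frac6n,\qquad\|T\|^2\le\frac{12}n.\tag{7}$$

**Averaging.** Given the inputs, $Q_1$ and $T$ are fixed, while the $\varepsilon_i$ are independent and centered with variances at most $\sigma^2$. Since $T$ has $m$ rows, $\|T\|_F^2\le m\|T\|^2$. On $\mathcal G$, therefore,

$$\begin{aligned}\mathbb E\big[\|\widehat\beta-\beta_\star\|^2\mid X_1,\dots,X_n\big]&\le\|Q_1\beta_\star+Tr_X\|^2+\sigma^2\|T\|_F^2\\&\le\frac{72\|f^\star\|_2^2}{n^2}+\frac{24\|r_X\|^2}{n}+\frac{12\sigma^2m}{n}.\end{aligned}$$

Split $\widehat f-f^\star$ into $f_{(\widehat\beta,0)}-f^\star$ and $f_{(0,\widehat w)}$. Pythagoras for the first part and (2) for the second give

$$\Delta:=\|\widehat f-f^\star\|_2^2\le2\big(\|\widehat\beta-\beta_\star\|^2+A_m\big)+\frac\pi D\|\widehat w\|^2 .$$

Combining the last two displays with (5),

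$$\mathbb E[\mathbb I\{\mathcal G\}\Delta]\le50A_m+\frac{24\sigma^2m}{n}+\frac{144\|f^\star\|_2^2}{n^2}+\frac\pi D\Big(\|f^\star\|_2^2+2n(A_m+\sigma^2)\Big).$$

Let $\mathcal E$ be the expression in parentheses in (3). Because $\pi/D\le1/(2n^2)$, the last term is at most $\mathcal E$, so $\mathbb E[\mathbb I\{\mathcal G\}\Delta]\le145\,\mathcal E$. By Markov's inequality, $\mathbb I\{\mathcal G\}\Delta\le145\,\mathcal E/\delta$ except with probability at most $\delta$. Adding $\mathbb P(\mathcal G^c)$ completes the proof. □

### 2.3 Consequences for consistency and rates

Are the asymptotic conclusions retained? The next statement includes Corollaries 9.3.2 and 9.3.3 of Szepesvári [2026].

**Corollary 2.2 (Consistency and smooth targets).** *Assume (1), and let $D_n/n^2\to\infty$, $m_n\to\infty$ and $m_n^2\log m_n=o(n)$. Then $\|\widehat f_n-f^\star\|_2^2\to0$ in probability. If $A_m(f^\star)=O(m^{-2s})$ for some $s>1/2$ and $m_n\asymp n^{1/(2s+1)}$, the squared error is $O_{\mathbb P}(n^{-2s/(2s+1)})$.*

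*Proof.* The growth conditions give $\mathbb P(\mathcal G^c)\to0$, so Theorem 2.1 bounds the squared error by $O_{\mathbb P}(A_{m_n}+m_n/n+n^{-2})$. Density of the polynomials in $L^2(\mu)$ gives the first claim. Substituting $m_n$ gives the second. □

## 3 What the argument simplifies

Which parts of the original proof have been removed?

| Task | Szepesvári [2026] | This note |
|---|---|---|
| First-block error | Nested minimization, a generalized ridge formula, and a chain of semidefinite inequalities for inverse matrices | Inequality (6) and $Q=QQ^\top$ |
| Second-block size | A second optimizer formula, obtained from multipliers or the push-through identity | $\lVert\widehat\theta\rVert\le\lVert\theta^\circ\rVert$ |
| Chebyshev Gram matrix | A two-case Dirichlet-kernel estimate on the diagonal, and a second moment off the diagonal | One second moment for all entries |
| Legendre design matrix | The matrix Chernoff inequality, quoted | An integration by parts and a count of points in intervals |

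The first three changes shorten the proof. The fourth takes more lines than a citation, but it removes the only advanced theorem on which the original proof depends.[^2] The original also refers supporting steps to its Exercises 3, 5, 8, 9 and 10. Here no step is left to an exercise.

## 4 Take-home messages

What can be reused in another interpolation problem?

- The minimum-norm interpolant is a projection of every other interpolant. The analysis may start from whichever one is convenient, even one that depends on $f^\star$.
- The relevant quantity is $\|M\|$, the cosine of the smallest angle between the null space and the signal coordinates. The residual is multiplied by one factor of this size, and the signal by two.
- If the off-diagonal entries of a Gram matrix are controlled in mean square, the diagonal need not be controlled pointwise.

## Endnotes

[^1]: **The omitted term.** When $D\ge10n^2$, the quantity $n\sigma^2/D$ is already below $\sigma^2m/n$. The real gain is the removal of $n\|f^\star\|_2^2/D$. For a noiseless polynomial target of degree below $m$, with $D$ a large multiple of $n^2$, this improves the bound from order $n^{-1}$ to order $n^{-2}$.

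[^2]: **Other features.** The counting argument uses a derivative bound for polynomials. For a general bounded orthonormal system, matrix Chernoff remains the natural way to obtain the second condition in (4). The argument of Section 2.2 does not depend on how (4) is verified.

## Bibliographical notes

Where do the ingredients come from?

The estimator, the theorem and its corollaries are due to Szepesvári [2026], whose proof is the only earlier one of this statement known to us. We retain from it the comparison (2), the off-diagonal second-moment estimate, and the use of Markov's inequality on a good input event. Our reference interpolant is a polynomial version of the point-corrected smoother discussed there.

The closest published analysis is that of McRae et al. [2022]. Their Theorems 1 and 2 derive bias and variance bounds from conditions on two sample blocks, using the kernel regression formula. They assume blocks that are orthogonal in $L^2$, a target in the first block, and two-sided concentration for that block, so those theorems do not directly cover the present setting. Their bias bound also has no term of order $n\|f^\star\|_2^2/D$. Their Lemma 1 is a second-moment bound for the residual Gram matrix, with the diagonal treated in the supremum norm.

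The split into signal and noise-fitting coordinates is central to Bartlett et al. [2020], Tsigler and Bartlett [2023], and Lecué and Shang [2022]. Barzilai and Shamir [2026] use block elimination for general norms with independent sub-Gaussian coordinates. Bounding the minimum norm by that of the target plus a fit to the noise is also standard; see Koehler et al. [2021]. Chinot and Lerasle [2020, Lemma 1] use the null-space projection to bound the full parameter error.

Inequality (6) is a familiar estimate in optimal recovery, and the same ratio of singular values appears in Hinrichs et al. [2019, Proposition 10]. The step $Q_1=MM^\top$ is a finite-dimensional form of the Aubin–Nitsche rate-doubling argument. Schaback [2016] and Sloan and Kaarnioja [2023] develop that argument for kernel interpolation.

The second condition in (4) is a lower Marcinkiewicz–Zygmund inequality. Deriving such inequalities from a partition and a derivative bound is classical. For scattered and random points on spheres, see Mhaskar et al. [2001] and Filbir et al. [2023]. The derivative bound (8) below is an $L^2$ Markov inequality of the kind studied by Hille et al. [1937]. The alternative route through the matrix Chernoff inequality of Tropp [2012] is that of Cohen et al. [2013].

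This note contributes the combination of these ideas in (5)–(7), where one null-space estimate bounds all three errors, and the common treatment of all Chebyshev Gram entries.

## Glossary

Which objects carry the proof?

**Null space $\mathcal N$.** The coefficient vectors whose polynomials vanish at every training input.

**Reference interpolant $\theta^\circ$.** The true low-degree coefficients, together with the shortest second-block fit to the residual.

**Shrinkage.** The error $Q_1\beta_\star$ that remains in the first block when there is no noise and no approximation error.

## 5 Exercises

Can the orders in (7) be improved? The proof does not rely on this section.

**Exercise 1: A constant signal.** Let $m=1$, so that $U$ is a column of ones, and suppose $WW^\top=I_n$. Show that $Q_1=1/(n+1)$ and $\|T\|^2=n/(n+1)^2$.

*Hints.* Find the largest value of $\beta^2$ over unit vectors in $\mathcal N$. Then use $Q_1=Q_1^2+Q_2Q_2^\top$ and the fact that $Q_2$ vanishes on $\ker W$.

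## A Why the good input event is likely

What makes the two conditions in (4) hold? The first follows from orthogonality. The second holds as soon as every short interval receives enough inputs.

**Lemma A.1 (The two sample matrices).** *For independent uniform inputs and all integers $n,m,D\ge1$,*

$$\mathbb P(\mathcal G^c)\le\frac{10n^2}{D}+m\exp\Big(-\frac n{128m^2}\Big).$$

*Proof.* We bound the failure probability of each condition and add the results.

**The Chebyshev block.** Entry $(i,\ell)$ of $WW^\top-I_n$ is the average, over $m\le j<m+D$, of

$$\chi_j(X_i)\chi_j(X_\ell)\quad\text{if }i\ne\ell,\qquad\qquad \chi_j(X_i)^2-1=\frac{\chi_{2j}(X_i)}{\sqrt2}\quad\text{if }i=\ell.$$

Suppose first that the inputs are drawn independently from $\nu$. In either case the $D$ terms are then orthogonal with second moments at most one, so their average has second moment at most $1/D$. An entry involves at most two inputs, so by (2), replacing $\nu$ with $\mu$ costs a factor of at most $(\pi/2)^2$. Markov's inequality gives

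$$\mathbb P\big(\|WW^\top-I_n\|>\tfrac12\big)\le4\,\mathbb E\|WW^\top-I_n\|_F^2\le\frac{\pi^2n^2}{D}\le\frac{10n^2}{D}.$$

**The Legendre block.** If $m=1$, then $\|U\beta\|^2=n\|\beta\|^2$ for every sample. Let $m\ge2$.

Legendre's equation $(1-x^2)P_j''-2xP_j'+j(j+1)P_j=0$ gives $P_j'(1)=j(j+1)/2$. Since $P_j$ is orthogonal to $P_j''$ and $P_jP_j'$ is odd, integration by parts gives $\int_{-1}^1(P_j')^2\,dx=j(j+1)$. For $p=\sum_{j<m}\beta_j\psi_j$, Cauchy–Schwarz now yields

$$\|p'\|_2^2\le\|\beta\|^2\sum_{j<m}\frac{j(j+1)(2j+1)}2=\frac{m^2(m^2-1)}4\|\beta\|^2\le\frac{m^4}4\|p\|_2^2.\tag{8}$$

Divide $[-1,1]$ into $K=4m^2$ intervals $J$ of equal length. On each of them, $p^2\le\inf_Jp^2+\int_J|2pp'|\,dx$. Integrating against $\mu$, and then using Cauchy–Schwarz and (8),

$$\|p\|_2^2\le\frac1K\sum_J\inf_Jp^2+\frac4K\|p\|_2\|p'\|_2\le\frac1K\sum_J\inf_Jp^2+\frac12\|p\|_2^2 .$$

Consequently, if every interval contains at least $n/(2K)$ inputs, then for all $\beta$,

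$$\|U\beta\|^2=\sum_ip(X_i)^2\ge\frac n{2K}\sum_J\inf_Jp^2\ge\frac n4\|\beta\|^2 .$$

The number $N$ of inputs in a given interval is binomial with mean $\lambda=n/K$. Markov's inequality applied to $2^{-N}$ gives

$$\mathbb P(N\le\lambda/2)\le2^{\lambda/2}\Big(1-\frac1{2K}\Big)^n\le(2/e)^{\lambda/2}\le e^{-\lambda/8}.$$

By a union bound and $K\le m^4$, the second condition in (4) fails with probability $q\le m^4\exp(-n/(32m^2))$. Since $q\le1$, it follows that $q\le q^{1/4}\le m\exp(-n/(128m^2))$. □
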